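# Clustering with Euclidean Norms: The k-Medians Method Has Polynomial Smoothed Complexity in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Center-based clustering summarizes a dataset $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^n$ by $k$ centers, $1<k<m$, which are chosen to solve

$$\min_{x\in\mathbb R^{nk}}\Big\{F(x):=\sum_{i=1}^m\min_{1\le l\le k}d(x^l,a^i)\Big\}.\tag{1.1}$$

Global minimization is NP-hard. In practice one alternates between assigning points to centers and moving the centers. Three methods of this kind form the background of this work.

(i) *The k-means method.* Here $d(x,a)=\|x-a\|^2$, and each center moves to the mean of its cluster. The method can take exponentially many iterations, even in the plane [15]. Its practical speed has been explained by smoothed analysis [14], in which the data are slightly perturbed at random. After superpolynomial bounds in [4, 10], Arthur, Manthey and Röglin [3] proved a polynomial one. Smoothed bounds are also known for Bregman divergences [11], where the centers are still means.

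(ii) *The k-medians method.* Here $d(x,a)=\|x-a\|$, and each center moves to the geometric median of its cluster. This is Cooper's location-allocation algorithm [7] of 1964, the classical heuristic for the multi-source Weber problem. To our knowledge, the only bounds on its number of iterations come from counting partitions, and these are exponential in $k$ even in the plane.

(iii) *Proximal and smoothing methods.* The thesis [16], from which this work starts, introduces KPALM for the squared norm and $\varepsilon$-KPALM for the Euclidean norm; see also [12]. Its experiments favor the Euclidean norm on data with outliers. For that norm it proves convergence to a critical point of a smooth approximation of $F$, with no complexity estimate. It obtains local minimality only for k-means, assuming that there are no ties (on this issue see also [9, 13]).

We ask whether the Euclidean norm allows the guarantees of the squared norm. Does plain alternation, without a proximal term or an approximation of $F$, reach a local minimizer quickly?

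We use the model of [3]. An adversary chooses $\bar a^1,\dots,\bar a^m\in[0,1]^n$. The data are $a^i=\bar a^i+\sigma g^i$, where $0<\sigma\le1$ and the $g^i$ are independent standard Gaussian vectors. From now on $d(x,a)=\|x-a\|$.

**Theorem 1.** *For every $n\ge2$ there is a constant $K=K(n)$ with the following property. Let $0<p<1$. With probability at least $1-p$, for every $k$ and every starting point, the k-medians method stops within $(m/\sigma p)^K$ iterations at a local minimizer of $F$.*

This is polynomial smoothed complexity in the sense of [6]. In contrast to [3], the exponent depends on the dimension, and we bound the tail of the number of iterations rather than its expectation. The dependence on $n$ disappears if a simple safeguard is added.

**Theorem 2.** *There is an absolute constant $K$ such that, for all $n\ge2$, the conclusion of Theorem 1 holds for the safeguarded method of Section 4 with the bound $(mn/\sigma p)^K$.*

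Without the perturbation the situation is very different.

**Theorem 3.** *(i) In $\mathbb R^3$ the k-medians method can take $2^{\Omega(m)}$ iterations.*

*(ii) For $k=2$, with $n$ part of the input, it is NP-hard to find the clusters of any local minimizer of $F$ at which both centers are used.*

From [3] we take two ideas: an iteration that barely decreases the objective barely moves the centers, and a union bound should enumerate only the points that change cluster. The rest of that proof uses the linearity of the mean, and for medians it meets an obstacle. Two points on opposite sides of a median exert no net force on it, wherever it lies on the segment between them. An arbitrarily long cycle of clusters can therefore exchange points at almost no cost while imposing only one equation on these points. A union bound over the exchanged points cannot exclude such cycles.

We allow these cycles and study their dynamics. While the centers are almost at rest, a constant fraction of the points that still move irregularly must become periodic. We discard these points, multiply the period by a constant, and repeat. After $O(\log m)$ rounds the whole assignment is periodic with a polynomial period, which contradicts descent.

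**Outline of the paper.** Section 2 states the algorithm and reduces its analysis to periods in which the centers hardly move. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively.

## 2 Problem Reformulation and Mathematical Tools

### 2.1 The KMEDIANS Algorithm

For a nonempty cluster $C$ let $f_C(x)=\sum_{a\in C}\|x-a\|$, and write $u(v)=v/\|v\|$. We use the following classical facts (see [5]). The minimizers of $f_C$, called medians, lie in the convex hull of $C$. A point $x$ is a median if and only if

$$\Big\|\sum_{a\in C,\ a\ne x}u(a-x)\Big\|\le\#\{a\in C: a=x\}.\tag{2.1}$$

The median is unique if this inequality is strict or if $C$ is not collinear. In general the medians form a segment, and $\operatorname{med}C$ denotes its midpoint. For perturbed data this convention matters only when $|C|=2$.

**KMEDIANS**

(1) Initialization: $x(0)\in\mathbb R^{nk}$.

(2) General step ($t=0,1,\dots$):

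- (a) Cluster assignment: the label $c_a(t+1)$ of $a\in\mathcal A$ is the smallest $l$ minimizing $\|a-x^l(t)\|$. Put $C^l(t+1)=\{a:c_a(t+1)=l\}$, and discard the centers of empty clusters.
- (b) Center update: $x^l(t+1)=\operatorname{med}C^l(t+1)$.
- (c) Stopping rule: halt if $t\ge1$ and $c(t+1)=c(t)$.

Discarding empty clusters is the convention of [3], and $F$ refers to the remaining centers. Remark 1 shows how to finish with exactly $k$ clusters.

For $t\ge1$ let $\Psi(t)=\sum_lf_{C^l(t)}(x^l(t))$, which depends only on $c(t)$. Since reassignment does not increase the cost,

$$\Psi(t)-\Psi(t+1)\ge\sum_l\Big(f_{C^l(t+1)}(x^l(t))-\min f_{C^l(t+1)}\Big)\ge0.\tag{2.2}$$

In probability estimates, data points are always specified by their indices. If we condition on the points outside $C$ and on the differences between the points of $C$, then $\operatorname{med}C$ is a fixed translate of the mean of $C$. Hence

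$$\operatorname{med}C\ \text{ is conditionally Gaussian with covariance }\ \sigma^2I/|C|.\tag{2.3}$$

**Proposition 2.1** (Termination at a local minimizer)**.** *Almost surely, KMEDIANS repeats no assignment before it halts, and it halts at a local minimizer of $F$.*

*Proof.* A data point lies outside at least one of any two disjoint clusters. By (2.3), it is almost surely not equidistant from their medians. So there are no ties for $t\ge1$, and every change of assignment decreases $\Psi$ strictly. Near the final centers the assignment is constant. There $F(x)=\sum_lf_{C^l}(x^l)$, and the final centers minimize each term. □

### 2.2 General Position of the Perturbed Data

Let $N=10mn/(\sigma p)$, and let $B$ be the closed ball of radius $N$ about the origin. Recall that a Gaussian vector with covariance $\sigma^2I$ lies within $\lambda$ of a given hyperplane with probability at most $\lambda/\sigma$. It lies within $\lambda$ of a given point with probability at most $(\lambda/\sigma)^n$.

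**Proposition 2.2** (General position)**.** *There are an absolute constant $K_0$ and a number $\delta\in[N^{-K_0},1]$ such that the following hold with probability at least $1-5/N$.*

- (G1) *$\mathcal A\subset B$.*
- (G2) *No $2n$ data points lie within $\delta$ of one hyperplane.*
- (G3) *If $a,b,b'$ are distinct data points and $a'$ is any data point, possibly $a$, then $(a+a')/2$ is at distance at least $\delta$ from the line through $b,b'$.*
- (G4) *$\big|\|a-b\|-\|a-b'\|\big|\ge\delta$ for all data points $a$ and $b\ne b'$.*
- (G5) *The medians of two disjoint clusters that are weakly separated by a hyperplane are at distance at least $\delta$.*

*Proof.* By Markov's inequality, (G1) fails with probability at most $2mn/N^2\le1/N$. Let $\delta_0=N^{-K'}$, where $K'$ is a large absolute constant, and let $\delta=\delta_0^2/(6mN)$. On (G1), each of the following four events has probability at most $1/N$.

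1. (G2) fails with $\delta_0$ in place of $\delta$. Round the unit normal to a $(\delta_0/N)$-net of the sphere. In the rounded direction, $2n-1$ points are within $4\delta_0$ of the remaining one. The probability is at most $m^{2n}(3N/\delta_0)^n(4\delta_0/\sigma)^{2n-1}$, which is small since $n-1\ge n/2$.
2. (G3) fails with $\delta_0$ in place of $\delta$. Using the randomness of $a$, the probability is at most $2m^4\delta_0/\sigma$. Outside this event the data points are $\delta_0$-separated.
3. Some $a$ is within $\delta_0$ of the bisector of two other data points. The probability is at most $m^3\delta_0/\sigma$.
4. Two disjoint sets, each with fewer than $2n$ points, have medians within $\delta_0$. By (2.3), the probability is at most $(m+1)^{4n}(\sqrt{2n}\,\delta_0/\sigma)^n$.

Assume that none of them occurs. A violation of (G4) would have $a\notin\{b,b'\}$ and would put $a$ within $2N\delta/\delta_0\le\delta_0$ of the bisector. So (G4) holds.

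For (G5), suppose that $x=\operatorname{med}C$ and $x'=\operatorname{med}C'$ satisfy $\|x-x'\|<\delta$. Let $\varphi$ be affine with unit gradient, nonnegative on $C$ and nonpositive on $C'$. Then $0\le\varphi(x)<\delta$. If $x$ is farther than $\delta_0/3$ from every point of $C$, then (2.1) gives

$$\sum_{a\in C}\frac{\varphi(a)}{\|a-x\|}=\sum_{a\in C}\frac{\varphi(x)}{\|a-x\|}\le\frac{3m\delta}{\delta_0}.$$

Thus $0\le\varphi\le\delta_0$ on $C$, and so $|C|<2n$. Otherwise $x$ is within $\delta_0/3$ of a single point of $C$. In both cases $x$ is within $\delta_0/3$ of the median of a subset of $C$ with fewer than $2n$ points. The same is true of $x'$, so event 4 occurs, a contradiction. □

We assume (G1)–(G5) until the end of Section 4. In particular, at every time $t\ge1$ the centers lie in $B$ and are $\delta$-separated.

**Lemma 2.3** (Quadratic growth)**.** *Let $\kappa=\delta^2/(64N^3)$ and $x\in B$. If $|C|\ne2$, then*

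$$f_C(x)-\min f_C\ge\kappa\|x-\operatorname{med}C\|^2.$$

*If $|C|=2$, the same holds with the distance from $x$ to the line through $C$ in place of $\|x-\operatorname{med}C\|$.*

*Proof.* The case $|C|=1$ is clear. If $|C|=2$ and $x$ is at distance $h$ from the line, projecting onto the line shortens both distances by at least $h^2/(4N)$.

Let $|C|\ge3$. By (G3), a triangle of data points has width at least $\delta$. Hence some $a\in C$ is at distance $h\ge\delta/2$ from the line through $x$ and $\operatorname{med}C$. Along the segment joining these two points, the second derivative of $\|\cdot-a\|$ is at least $h^2/(2N)^3\ge2\kappa$. The other terms of $f_C$ are convex, and the result follows. □

### 2.3 Reduction to Stalls

**Definition 1** (Stall)**.** *An $(L,\xi)$-stall is a sequence of $L$ consecutive iterations, starting at a time $t_0\ge1$, in which the algorithm does not halt, no center is discarded, and every center stays within $\xi$ of its position at time $t_0$.*

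**Proposition 2.4** (Long runs contain stalls)**.** *Let $0<\xi<\delta$. A run without an $(L,\xi)$-stall has length polynomial in $N$, $L$ and $1/\xi$.*

*Proof.* Put $L'=(2k+1)(L+1)$ and $\zeta=\xi/(2L')$. Since $\Psi(1)\le2mN$, at most $2mN/(\kappa\zeta^2)$ iterations decrease $\Psi$ by more than $\kappa\zeta^2$. It suffices to find a stall in any block of $L'$ consecutive nonterminal iterations, each of which decreases $\Psi$ by at most $\kappa\zeta^2$.

By (2.2) and Lemma 2.3, in such an iteration a center moves by at most $\zeta$, unless its new cluster is a pair. In that case it starts within $\zeta$ of the line through the pair, and it moves to the midpoint.

Once a center has received a pair within the block, it stays within $L'\zeta$ of the midpoint of that pair. Indeed, by induction, the line through any later pair passes within $(L'+1)\zeta<\delta$ of this midpoint. By (G3) it is the same pair.

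Delete the iterations in which a center is discarded or receives its first pair of the block. There are at most $2k$ of them, so $L$ consecutive iterations remain. During these, each center stays within $2L'\zeta=\xi$ of its initial position. □

## 3 Clustering: The Fixed Dimension Case

Fix $n\ge2$ and put $\beta=1/(100n)$. We use two integers $Q\ge4$ and $H\ge3$, chosen in this order so that:

- a binomial variable with parameters $(Q,\beta)$ is less than $2n$ with probability at most $\beta$;
- $H$ is even, $H\ge4Q/\beta$, and a binomial variable with parameters $(H/2-1,\beta/16)$ is at least $2$ with probability at least $3/4$.

The precision is $\eta=N^{-K_1}$, where the large constant $K_1=K_1(n)$ is chosen last. We write $X\lesssim Y$ for $X\le N^{O(1)}Y$, and $X\approx Y$ for $\|X-Y\|\lesssim\eta$. The hidden exponents depend only on $n$ and on those hidden in the hypotheses. They never depend on $K_1$.

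An event is *negligible* if its intersection with (G1)–(G5) has probability $\lesssim\eta^c$ for some $c=c(n)>0$. To *guess* a point of $B$ is to take a union bound over a maximal $\eta$-separated subset of $B$, which costs a factor $\lesssim\eta^{-n}$. Guessing a distance similarly costs $\lesssim\eta^{-1}$.

### 3.1 Ties and Balanced Sets

**Definition 2** (Balanced sets)**.** *A nonempty set $T\subset\mathcal A$ is balanced at $x\in B$ if its points are at distance at least $\delta/3$ from $x$ and*

$$\sum_{a\in T}s_a\,u(a-x)\approx0\tag{3.1}$$

*for some signs $s_a=\pm1$. It is positive if all the signs can be taken to be $+1$. A crossing at $x$ is a disjoint union of two pairs that are balanced at $x$.*

A balanced set has at least two points. If a pair is balanced at $x$, then $x$ is at distance $\lesssim\eta$ from the line through the pair, because the two points are $\delta$-separated.

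Consider an $(L,\xi)$-stall with $\xi=(\eta/4m)^2$, and renumber its times $0,\dots,L$. Put $x^l=x^l(0)$ and $r_a=\min_l\|a-x^l\|$. Call the center $l$ *pinned* if some data point, its *pin*, is within $\sqrt\xi$ of $x^l$.

**Lemma 3.1** (Equations of a stall)**.** *Let $1\le t,t'\le L$.*

*(i) If $c_a(t)=l$, then $\|a-x^l\|\approx r_a$. If $c_a(t)\ne c_a(t')$, then $r_a\ge\delta/3$; in particular, $a$ is not a pin.*

*(ii) If $l$ is not pinned, then $C^l(t)\triangle C^l(t')$ is empty or balanced at $x^l$, with sign $+1$ on $C^l(t)$ and $-1$ on $C^l(t')$.*

*Proof.* (i) The assignment rule gives $\|a-x^l\|\le r_a+2\xi$. If $a$ has two labels, then $\delta\le2(r_a+2\xi)$ by (G5).

(ii) The median $x^l(t)$ is not a data point, so the vectors $u(a-x^l(t))$, $a\in C^l(t)$, sum to zero. Replacing $x^l(t)$ by $x^l$ changes each of them by at most $2\xi/\sqrt\xi$. Subtracting the sums for $t$ and $t'$ gives (3.1) with error at most $4m\sqrt\xi=\eta$. □

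Balance concerns the directions of the points as seen from a center. Ties will be tested against their distances from it. The next lemma lets us use these two sources of randomness one after the other.

**Lemma 3.2** (Polar coordinates)**.** *Fix $y\in B$, and write a data point as $a=y+\rho\theta$ with $\|\theta\|=1$. The direction $\theta$ has density $\lesssim1$ on the sphere. Given $\theta$, the radius $\rho$ has density $\lesssim1$ on $[\delta/4,2N]$.*

*Proof.* The joint density is

$$(2\pi\sigma^2)^{-n/2}\rho^{n-1}\exp\big(-\|y+\rho\theta-\bar a\|^2/2\sigma^2\big).$$

Integration over $\rho$ gives the first claim. On $[\delta/4,3N]$, the logarithmic derivative in $\rho$ is bounded in absolute value by some $\Lambda$ with $1\le\Lambda\lesssim1$. If the conditional density equals $\phi$ at $\rho\in[\delta/4,2N]$, it is therefore at least $\phi/e$ on $[\rho,\rho+1/\Lambda]$. Hence $\phi\le e\Lambda$. □

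**Lemma 3.3** (Sums of directions)**.** *Fix $x\in B$, $v\in\mathbb R^n$, a nonempty set $Z$ of data points and signs $s_a$. The event $\sum_{a\in Z}s_au(a-x)\approx v$ has probability $\lesssim\eta^{n-1}$. Its probability is $\lesssim\eta^{n-3/4}$ if $|Z|\ge3$, or if $|Z|=2$ and $\|v\|\ge1/2$.*

*Proof.* The signed directions $\theta_1,\theta_2,\dots$ are independent and have densities $\lesssim1$. Given the others, $\theta_1$ must lie in a cap of radius $\lesssim\eta$. This gives the factor $\eta^{n-1}$.

For the second claim let $w=v-\sum_{j\ge3}\theta_j$. The event requires $\|w-\theta_2\|\approx1$. If $\|w\|\ge\eta^{1/2}$, this confines $\langle\theta_2,u(w)\rangle$ to an interval of length $\lesssim\eta^{1/2}$, which has probability $\lesssim\eta^{1/4}$. The event $\|w\|<\eta^{1/2}$ has probability $\lesssim\eta^{1/2}$ if $|Z|\ge3$, and it is impossible in the other case. □

**Proposition 3.4** (Small balanced sets)**.** *Outside a negligible event, the following hold for all $x,x'\in B$.*

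*(i) Let $|S|\le Q$, and let $S$ be a union of sets balanced at $x$, not all equal to $S$. Then $n=2$ and $S$ is a crossing at $x$.*

*(ii) Let $\|x-x'\|\ge\delta$. Let $T,T'$ be balanced at $x,x'$, respectively, with $\|a-x\|\approx\|a-x'\|$ for $a\in T\cap T'$. Then $T\cap T'=\emptyset$ in each of these cases:*

- *(a) $n=2$ and both sets are crossings;*
- *(b) both sets are positive and have between $3$ and $Q$ points.*

*Proof.* There are $N^{O(1)}$ choices of the sets and signs, so we may fix them.

(i) Guess $x$. Suppose that $T,T'\subset S$ are balanced and $T'\not\subset T$. Reveal $T$ and then $T'\setminus T$. By Lemma 3.3 the total probability is $\lesssim\eta^{-n}\eta^{n-1}\eta^{n-1}$, which is negligible for $n\ge3$.

Let $n=2$. If $|T|\ge3$, the bound improves to $\eta^{-2}\eta^{5/4}\eta$. We may therefore assume:

$$\text{a balanced subset of $S$ with at least three points contains every balanced subset of $S$.}\tag{3.2}$$

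Take distinct balanced sets $T,T'\subset S$ with $|T|\le|T'|$. By (3.2), $T$ is a pair. If $T'$ is also a pair, the two are disjoint, since otherwise three data points would be almost collinear, contrary to (G3).

If $T'$ is larger, then $T\subset T'$. The contribution of $T$ to the sum (3.1) for $T'$ has norm $\approx0$ or $\approx2$, so $|T'\setminus T|\ge2$. Lemma 3.3 gives probability $\lesssim\eta^{-2}\eta\,\eta^{5/4}$, unless $|T'\setminus T|=2$ and the contribution is $\approx0$. In that case $T'\setminus T$ is a balanced pair.

Thus $S$ contains a crossing. A crossing is itself balanced, so it equals $S$ by (3.2).

(ii)(a) The affine function $\|\cdot-x\|^2-\|\cdot-x'\|^2$ is $\approx0$ on $T\cap T'$ and has absolute value at least $\delta^2$ at $x$ and $x'$. Each center is almost on the lines through its pairs. Hence none of the four pairs is contained in $T\cap T'$.

Guess $x$ and $x'$, and reveal $T\cap T'$. A common point must be near the bisector, which has probability $\lesssim\eta$. Each of the four pairs has an unrevealed point that lies in no other pair, and this gives a further factor $\lesssim\eta$ per pair. The total is $\lesssim\eta^{-4}\eta^5$.

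(ii)(b) Positivity means $\nabla f_T(x)\approx0$. By convexity and Lemma 2.3, $x\approx\operatorname{med}T$, and likewise $x'\approx\operatorname{med}T'$. So $T\ne T'$, say $T'\not\subset T$. Reveal $T$. This determines the distances from $x'$ to the points of $T\cap T'$, up to errors $\lesssim\eta$.

If $T\cap T'$ is one point, then $x'$ is near a known sphere, and $\lesssim\eta^{1-n}$ guesses suffice. For each guess, the second estimate of Lemma 3.3 applies to $Z=T'\setminus T$. The total is $\lesssim\eta^{1/4}$.

If $T\cap T'$ contains two points, consider the line through them. The projection of $x'$ onto it is known up to $\lesssim\eta$, and the distance from $x'$ to it is known up to $\lesssim\eta^{1/2}$. So $\lesssim\eta^{3/2-n}$ guesses suffice, and the first estimate gives a total $\lesssim\eta^{1/2}$. □

From now on we assume the conclusions of Proposition 3.4.

### 3.2 Comparing a Stall with Its Own Shift

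For a starting time $\tau\ge1$ and a lag $P\ge1$ define

$$D^l(t)=C^l(t)\triangle C^l(t+P),\qquad S^l=\bigcup_{\tau\le t\le L-P}D^l(t),\qquad E=E(\tau,P)=\bigcup_lS^l.$$

Thus $E$ consists of the points whose labels are not $P$-periodic on $[\tau,L]$. We say that $l$ is a *center of* $a$ if $a\in S^l$. Every point of $E$ has at least two centers.

By Lemma 3.1 and Proposition 3.4(i), each center with $S^l\ne\emptyset$ is of exactly one of four types:

- *pinned*;
- *large*: not pinned, and $|S^l|>Q$;
- *simple*: not pinned, $|S^l|\le Q$, and each $D^l(t)$ with $\tau\le t\le L-P$ is $\emptyset$ or $S^l$;
- *crossing*: none of the above, so that $n=2$ and $S^l$ is a crossing at $x^l$.

By Proposition 3.4(ii), the sets $S^l$ of distinct crossing centers are disjoint. A point of $E$ is *free* if all its centers are simple.

**Lemma 3.5** (Free points move autonomously)**.** *Let $a$ be free, and let $\tau\le t<t'<L$ with $t\equiv t'\pmod P$. If $c_a(t)=c_a(t')$, then $c_a(t+1)=c_a(t'+1)$.*

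*Proof.* Suppose that $l=c_a(t+1)$ and $l'=c_a(t'+1)$ differ. Along the times $t+1,t+1+P,\dots,t'+1$, the point leaves $l$ and enters $l'$. So both are centers of $a$, and both are simple.

Along $t,t+P,\dots,t'$, each step either keeps $C^l$ or reverses the membership of all the points of $S^l$, including $a$. Since $c_a(t)=c_a(t')$, the number of reversals is even. Hence $C^l(t)=C^l(t')$ and $x^l(t)=x^l(t')$. The same holds for $l'$. The assignment rule cannot then prefer $l$ at one time and $l'$ at the other. □

**Proposition 3.6** (Many points are free)**.** *Outside a negligible event, for every stall and all $\tau,P$, at least $2\beta|E|$ points of $E$ are free.*

*Proof.* Suppose that this fails, and let $z=|E|\ge1$. We extract a short certificate and show that the data are unlikely to fit any such certificate.

*The certificate.* For each nonfree $a\in E$ choose a center $h(a)$ of $a$ that is not simple, taking its crossing center if it has one. Choose also a second center $g(a)\ne h(a)$ of $a$. The center $g(a)$ is not a crossing.

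Sample each point of $E$ independently with probability $\beta$. Call $a\in E$ an *anchor* if it is sampled, or free, or if $h(a)$ or $g(a)$ is a large center $l$ with fewer than $2n$ sampled points in $S^l$. By the choice of $Q$, the expected number of anchors is at most $5\beta z$. Fix a sample with at most this many anchors.

The certificate lists $E$, the anchors, and the centers $h(a),g(a)$ of all other points of $E$. For each of these centers, and for each crossing center, it gives the type together with:

- the pin, for a pinned center;
- $2n$ anchors in $S^l$, for a large center;
- the set $S^l$ and signs satisfying (3.1), for a simple center;
- the two pairs and their signs, for a crossing center.

There are $N^{O(z)}$ such lists. We also guess $r_a$ for each anchor, and the position $y^l\approx x^l$ of each of the $X$ crossing centers. For given $z$ and $X$, the number of certificates is at most

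$$N^{O(z)}\eta^{-5\beta z-2X}.\tag{3.3}$$

We now fix a certificate and reveal the data in three stages.

*Stage 1.* For every point of a crossing $S^l$, reveal its direction from $y^l$. The $2X$ pairs are disjoint and must be balanced. By Lemma 3.3 this has probability at most $(N^{O(1)}\eta)^{2X}$.

*Stage 2.* Reveal the anchors and all points outside $E$. The latter include the pins. For a pinned center let $y^l$ be its pin.

For a listed large center, let $y^l$ be the first point of our $\eta$-separated set whose distances to the $2n$ anchors agree, up to errors $\lesssim\eta$, with the guessed ones. Subtracting squared distances gives $\langle y^l-x^l,b-b'\rangle\approx0$ for any two of these anchors. By (G2), $y^l\approx x^l$.

For every remaining $a\in E$ write $a=y^{h(a)}+\rho_a\theta_a$, and reveal $\theta_a$ if it is not yet known. The radii $\rho_a$ are now conditionally independent, and Lemma 3.2 applies to each of them. If the data fit the certificate, then $\rho_a\approx r_a$ and $\rho_a\in[\delta/4,2N]$.

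*Stage 3.* We first record how a tie restricts a radius. Let $a=y+\rho\theta$ with $\rho\le2N$, and let $x\in B$ be fixed with $\|x-y\|\ge\delta/2$. Then $\|a-x\|\approx\rho$ implies

$$2\rho\langle\theta,x-y\rangle\approx\|x-y\|^2.\tag{3.4}$$

This forces $\langle\theta,x-y\rangle\gtrsim1$ and confines $\rho$ to an interval of length $\lesssim\eta$.

As long as some radius is unrevealed, take the first such point $a$ and put $l=g(a)$. If $l$ is pinned or large, reveal $\rho_a$. By (3.4) with $x=y^l$, it fits with probability $\lesssim\eta$.

If $l$ is simple, reveal all $q\ge1$ unrevealed radii of points of $S^l$. Each of these points $b$ has $h(b)\ne l$, because $h(b)$ is not simple. If $q\ge2n$, guess $x^l$ and apply (3.4) $q$ times. The probability is $\lesssim\eta^{q-n}\le\eta^{q/2}$.

If $q<2n$, reveal $\rho_a$ last. We claim that it fits with probability $\lesssim\eta^{1/4}$. For every other $b\in S^l$ we know a number $\tilde r_b\approx r_b$, namely the guess or the revealed radius. Put $y=y^{h(a)}$ and

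$$M=\frac{s_a}{\rho_a}+\sum_{b\ne a}\frac{s_b}{\tilde r_b},\qquad v=s_a\theta_a+\sum_{b\ne a}\frac{s_b(b-y)}{\tilde r_b}.$$

As in Weiszfeld's formula (see [5] and [16, Section 4.2]), fixing the distances makes (3.1) linear in the center:

$$M(x^l-y)\approx v.$$

The vector $v$ is known, $\|v\|\lesssim1$, and $\delta/2\le\|x^l-y\|\le2N$. If $\|v\|\le\eta^{1/2}$, then $|M|\lesssim\eta^{1/2}$.

Otherwise $|M|\gtrsim\eta^{1/2}$. With $\lambda=\|v\|/M$ we get

$$\|x^l-y-\lambda u(v)\|\lesssim\eta^{1/2},\qquad\delta/3\le|\lambda|\le3N.$$

Take any $b\in S^l\setminus\{a\}$. The known monic quadratic $\|y+\lambda u(v)-b\|^2-\tilde r_b^2$ has absolute value $\lesssim\eta^{1/2}$ at $\lambda$. So $\lambda$ is at distance $\lesssim\eta^{1/4}$ from one of its two complex roots.

In both cases $M$, and therefore $\rho_a$, is confined to at most two intervals of length $\lesssim\eta^{1/4}$. This proves the claim.

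*Conclusion.* A group of $q$ radii in Stage 3 contributes a factor at most $(N^{O(1)}\eta^{1/(8n)})^q$, and there are at least $(1-5\beta)z$ radii. Stage 1 cancels the factor $\eta^{-2X}$ in (3.3). Since

$$\frac{1-5\beta}{8n}-5\beta\ge\frac1{15n},$$

some certificate of size $z$ fits with probability at most $(N^{O(1)}\eta^{1/(15n)})^z$. The sum over $z\ge1$ is negligible. □

By Lemma 3.5, a free point becomes periodic as soon as it repeats a label at times congruent modulo $P$. We must show that this usually happens soon, since many different long periods could have an enormous common multiple.

Assume that $\tau+HP\le L$, and let $t_j=\tau+jP$ for $0\le j<H$. A free point is *rotating* if its labels at these $H$ times are distinct.

**Proposition 3.7** (Few points rotate)**.** *Outside a negligible event, for every stall and all such $\tau,P$, at most $\beta|E|$ points are rotating.*

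*Proof.* Let $z=|E|$, and suppose that more than $\beta z$ points are rotating. Call a simple center $l$ *mixed* if some point of $S^l$ has label $l$ at exactly $H-1$ of the times $t_j$. A point can do this for only one center. So there are at most $z$ mixed centers.

Let $a$ be rotating and $l=c_a(t_j)$. Since $l$ is simple, the clusters $C^l(t_{j'})$ with $j'\ne j$ coincide, and they differ from $C^l(t_j)$ exactly in $S^l$. If $l$ is not mixed, then $S^l\subset C^l(t_j)$, and $S^l$ is positive by Lemma 3.1(ii).

At most $2Qz/H\le\beta z/2$ points have $H/2$ or more mixed centers. Hence at least $\beta z/2$ rotating points lie in positive sets $S^l$ for at least $H/2$ centers each. By Proposition 3.4(ii), all but at most one of these sets are pairs.

For a positive pair $\{a,b\}$ at $x^l$ we have $a-b\approx(r_a+r_b)\,u(a-x^l)$. Therefore

$$\|a-b\|\approx r_a+r_b,\qquad x^l\approx a-r_a\,u(a-b).\tag{3.5}$$

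By the second relation and (G5), different centers give different partners $b$. So at least $\beta z/2$ points of $E$ have at least $H/2-1$ partners in $E$.

Sample the points of $E$ independently with probability $\beta/16$. Call a point *good* if it is not sampled and has two sampled partners. By the choice of $H$, the expected number of good points is at least $\beta z/4$. The expected size of the sample is $\beta z/16$. Thus some sample has $w\ge1$ good points and fewer than $w/2$ members.

For a good point $a$ with sampled partners $b,b'$, (3.5) gives

$$\|a-b\|-\|a-b'\|\approx r_b-r_{b'}.\tag{3.6}$$

There are at most $m^{3w}$ choices of the good points and their two partners. Guess $r_b$ for these partners, at cost $N^{O(w)}\eta^{-w/2}$, and reveal the partners. The good points remain independent.

Write $a=b+\rho\theta$ and condition on $\theta$. The values of $\rho$ for which $a$ lies in $B$ and is at distance at least $\delta$ from the line through $b,b'$ form an interval. On this interval, the left side of (3.6) has derivative $1-\cos\omega$, where $\omega$ is the angle at $a$ in the triangle $abb'$. Moreover $\sin\omega\ge\delta^2/(4N^2)$, so the derivative is $\gtrsim1$.

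By Lemma 3.2, (3.6) has probability $\lesssim\eta$ for each good point. The total is at most $\sum_{w\ge1}(N^{O(1)}\eta^{1/2})^w$, which is negligible. □

### 3.3 The Number of Iterations

**Proof of Theorem 1.** Choose $K_1$ so large that the negligible events above have total probability at most $1/N$. With probability at least $1-6/N\ge1-p$, all the preceding conclusions hold. They hold for every $k$ and every starting point at once, since the excluded events concern only the data.

Consider a stall and suppose that $\tau+HP\le L$. By Propositions 3.6 and 3.7, at least $\beta|E(\tau,P)|$ points are free and not rotating. Such a point has equal labels at two times $t_j<t_{j'}$. By Lemma 3.5, its label has period $(j'-j)P$ on $[t_j,L]$, and this period divides $H!\,P$. Points outside $E(\tau,P)$ also have period $H!\,P$. Therefore

$$|E(\tau+HP,\ H!\,P)|\le(1-\beta)\,|E(\tau,P)|.\tag{3.7}$$

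Define

$$J=\lceil\beta^{-1}\ln m\rceil,\qquad P_j=(H!)^j,\qquad\tau_0=1,\qquad\tau_{j+1}=\tau_j+HP_j,\qquad L=2P_J.$$

Then $\tau_j\le P_j$ by induction, and $L=m^{O(1)}$. In an $(L,\xi)$-stall, $J$ applications of (3.7) give

$$|E(\tau_J,P_J)|\le(1-\beta)^Jm<1.$$

So $c(\tau_J)=c(\tau_J+P_J)$, contrary to Proposition 2.1.

Thus no run has an $(L,\xi)$-stall. By Proposition 2.4, every run stops within $N^{O(1)}\le(m/\sigma p)^K$ iterations. By Proposition 2.1 it stops at a local minimizer. □

**Remark 1.** If fewer than $k$ centers survive, add a center at the data point farthest from them and run KMEDIANS again. Since $m>k$, two data points share a nearest center, so the new center lowers $F$ by at least $\delta/2$. After at most $4mN/\delta$ restarts we obtain a local minimizer with exactly $k$ nonempty clusters.

**Remark 2.** Exact medians are not needed. Apply (2.3) and a union bound over the at most $m3^m$ choices of a point and two disjoint clusters. With probability at least $1-1/N$, any two distances compared after the first iteration differ by at least $3^{-m}N^{-O(1)}$. Medians computed to $O(m+\log N)$ bits therefore produce the same run.

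## 4 Clustering: The General Dimension Case

The difficulty in Section 3 comes from cancellations between points that move simultaneously. These can be avoided by interleaving single-point moves, of the kind studied for k-means in [8].

**Safeguarded KMEDIANS**

(1) Initialization: $x(0)\in\mathbb R^{nk}$.

(2) General step:

- (a) Perform the cluster assignment and the center update of KMEDIANS.
- (b) Halt if every point is assigned to a nearest center.
- (c) Otherwise, move one wrongly assigned point to its nearest center, and update the two medians.

**Proof of Theorem 2.** Suppose that step (c) moves $a$ from a cluster $C$ with median $x$ to a cluster $C'$ with median $x'$. Then $C\ne\{a\}$. Step (a) has just been performed, so $\|x-x'\|\ge\delta$ by (G5). Put $\lambda=\delta/4$.

If $x$ and $x'$ are both within $\lambda$ of data points, these data points are distinct. By (G4), the reassignment alone lowers the cost by at least $\delta/2$.

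Otherwise one of the two centers is farther than $\lambda$ from all data points. At that center the cost of its old cluster has zero gradient. The cost of its new cluster therefore has a gradient of norm one. Within distance $\lambda/2$ the Hessian of this cost has norm at most $2m/\lambda$. A gradient step of length $\lambda/(2m)$ gains at least $\lambda/(4m)$, and moving to the median gains no less.

Each execution of (c) thus lowers the cost by at least $\delta/(16m)$, and step (a) never raises it. There are at most $32m^2N/\delta+1$ iterations, and the exponent $K_0$ in Proposition 2.2 is absolute. Local minimality follows as in Proposition 2.1. □

## 5 Returning to the Worst Case

In this section the data are not perturbed, and points may be repeated.

### 5.1 Exponentially Long Runs

**Proof of Theorem 3(i).** Vattani [15] constructs planar k-means runs of length $2^{\Omega(m)}$ without ties or empty clusters. Replace each point $a$ by the two points $(a,\pm R)\in\mathbb R^3$, and keep the initial centers in the plane.

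By symmetry, the median of a doubled cluster has the form $(x,0)$. By (2.1), $x$ is the mean of the original cluster with weights $(\|x-a\|^2+R^2)^{-1/2}$. As $R\to\infty$ it tends to the ordinary mean. For centers in the plane, doubling does not affect which center is nearest. The k-means run is determined by finitely many strict inequalities, so KMEDIANS reproduces it for large $R$. □

### 5.2 Hardness of Local Minimization

By the *cell* of a center we mean the data points for which it is a nearest center, ties included. Theorem 3(ii) concerns the task of returning the two cells of a local minimizer at which both are nonempty. Such a point exists, since a global minimizer is one. As in the result of [1] for quadratic programs, the reduction arranges that a negative instance has a unique solution.

**Proof of Theorem 3(ii).** It is NP-hard to decide whether a cubic graph on $\nu$ vertices has a cut with at least $\gamma\ge1$ edges [2]. Let $v^1,\dots,v^\nu$ be the rows of its oriented incidence matrix. Let $e$ be a unit vector in one further coordinate, and put

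$$b^j=\tfrac12e+\nu v^j,\qquad R=\|b^j\|=\|b^j-e\|=\sqrt{\tfrac14+3\nu^2}.$$

For a set $S$ of vertices,

$$R^2\Big\|\sum_{j\in S}u(b^j-e)\Big\|^2=\tfrac14|S|^2+\nu^2\operatorname{cut}(S).$$

Choose polynomially bounded positive integers $M,M'$ with $\nu^2(\gamma-\frac34)<(RM/M')^2<\nu^2\gamma$. Then

$$M'\Big\|\sum_{j\in S}u(b^j-e)\Big\|\ \begin{cases}<M&\text{if }\operatorname{cut}(S)<\gamma,\\>M&\text{if }\operatorname{cut}(S)\ge\gamma.\end{cases}\tag{5.1}$$

Let $T$ be the least integer with $(4/3)^T>R^2$. The dataset has polynomial size and consists of:

- $M'$ copies of each $b^j$, and $M$ copies of $e$;
- $2^{T-t}(M+\nu M'+1)$ copies of $q^t=(4/3)^te$, for $1\le t\le T$;
- as many copies of $q^0=\frac34e$ as of $q^1,\dots,q^T$ together;
- more copies of the origin than of all other points together.

Consider a local minimizer with two nonempty cells. For every way of breaking ties, the resulting convex cost majorizes $F$ and agrees with it at this point. Hence, *for every way of breaking ties, each center is a median of its cluster*.

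By (2.1), a point that forms a strict majority of a cluster is its unique median. So one center is the origin. The other center $x$ is nonzero, since otherwise we could assign only $e$ to it. It is a median of its cell

$$C=\{a:\langle a,x\rangle\ge\|x\|^2/2\}.$$

We claim that $q^0\in C$. Suppose not. If $C$ contains some $q^t$, take the least such $t$. This point forms a strict majority of $C$, so $x=q^t$. But then $q^{t-1}\in C$, a contradiction. If $C$ contains no $q^t$, then $x$ is in the convex hull of $e$ and the $b^j$. So $\langle x,e\rangle\ge1/2$ and $\|x\|\le R$, which gives $q^T\in C$, again a contradiction.

Thus $C$ consists of $e$, all the $q^t$, and the points $b^j$ for $j$ in some set $S$. If $\operatorname{cut}(S)\ge\gamma$, we have found the required cut.

Suppose that $\operatorname{cut}(S)<\gamma$. At $e$, the unit vectors pointing to the copies of $q^0,\dots,q^T$ cancel. By (2.1) and (5.1), $x=e$. Then every $b^j$ is tied between the two centers, and ties may be broken according to any vertex set $S'$. The point $e$ must be a median in each case, so (5.1) gives $\operatorname{cut}(S')<\gamma$ for all $S'$.

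The cells of the local minimizer therefore decide whether the graph has a cut with at least $\gamma$ edges. □

These instances rely on exact ties, which is consistent with Theorem 2. It remains open whether the exponent in Theorem 1 can be made independent of the dimension for the unmodified method.
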